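# Random Sampling from a Search Engine's Index with Boolean Queries of Bounded Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Bar-Yossef and Gurevich showed how to sample documents from a search engine through its public interface, and found conjunctions and disjunctions of terms to be poor queries for the task. We ask what arbitrary AND/OR/NOT queries can achieve, and how long they need to be.

Consider a corpus of at most $N$ documents over a vocabulary of $m$ terms. Each document has at most $t$ terms, any two differ in at least $\delta t$ terms, and the engine shows the top $k$ matches under an arbitrary static ranking. For queries of length $\ell$, put $z=\delta\sqrt{\ell t/(m\ln(N/k))}$. We prove that the optimal worst-case number of queries per sample, at constant error, is
$$(N/k)^{1-\Theta(z)},$$
up to a factor $O(\ell\log m)$, provided that $\delta t\ge36\ln N$, $\ell\ge130\,m\ln N/(\delta t)$, and $z\le1$. The lower bound holds for all adaptive samplers. The upper bound uses query pools that are fixed in advance, and fetches no pages.

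With no restriction on the number of documents or on their distances, and $\ell\ge m$, the optimal cost lies between $2^{\Omega(mt/\ell)}$ and $2^{O((mt/\ell)\log^2m)}$, up to factors polynomial in $\ell$ and $k$.

The lower bounds rest on an inequality for the probability that a formula with few solutions remains satisfiable after a random restriction.

## 1 Introduction

An outsider who audits a search engine sees its index only through the search box. The box often accepts Boolean expressions, but it limits their length and shows only a few results for each. Whether the index can be measured under these conditions depends on what such expressions can reach.

Bharat and Broder [5] reduced many measurements of this kind to one problem: draw a uniformly random document from the corpus, using the public interface alone. Their sampler submitted random conjunctions and disjunctions of terms. It favored long documents and highly ranked ones.

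**The Bar-Yossef–Gurevich approach** Bar-Yossef and Gurevich [1] draw queries from a *pool*, discard those that overflow the result limit, and correct for the number of pool queries each document matches. The recall, bias, and cost of their sampler depend on how well the pool fits the corpus. They argued against conjunctions and disjunctions and selected a pool of phrases by experiment. They set complex Boolean queries aside, because document degrees may be hard to compute for them.

This leaves open whether better Boolean queries exist, and whether an adaptive strategy, such as a random walk or repeated refinement, could exploit them better than a pool does.

**Our contributions** We determine how the cost of sampling falls as the permitted query length grows. All bounds are for worst-case corpora and rankings.

Let the vocabulary have $m$ terms and let the result limit be $k$. Suppose the corpus has at most $N$ documents of at most $t$ terms each, and near-duplicates have been removed: any two documents differ in at least $\delta t$ terms. For queries with at most $\ell$ term occurrences, the relevant parameter is
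$$z=\delta\sqrt{\frac{\ell}{(m/t)\ln(N/k)}}.$$

1. If $\delta t\ge36\ln N$, every sampler needs $\Omega\big((N/k)^{1-O(z+\delta)}/(\ell\log m)\big)$ queries (Theorem 16).
2. If $\ell\ge130(m/t)\ln N/\delta$, then $O\big((N/k)^{\rho}\,\delta^{-1}\log N\big)$ queries suffice for constant error, where $\rho=\log_2(1+e^{-z/80})$ (Theorem 13).

When both assumptions hold and $z\le1$, both exponents are $1-\Theta(z)$. So, up to the lower-order factors, sampling costs nearly as much as crawling until the length approaches $(m/t)\ln(N/k)/\delta^2$. A further factor of $O((\log\log N)^2)$ in length reduces the cost to $O(\delta^{-1}\log N)$.

For arbitrary corpora of documents with at most $t$ terms, and $\ell\ge m$, the cost is exponential in $mt/\ell$, up to a factor $\log^2m$ in the exponent and polynomial factors outside it (Theorem 14 and Corollary 17). The critical length is then, up to logarithms, the vocabulary size times the document length. Theorem 18 treats queries of bounded nesting depth.

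**Parity pool sampler** Our queries are conjunctions of short parity equations, written out with AND, OR, and NOT. Every document matches a random query with the same probability, so no degrees need to be computed. Overflowing queries are split until all their results are visible.

**Lower bound** We give the top ranks to random documents and hide the other half of the corpus among the variations of a single template. A query must be very selective to get past the top half. We show that a short and selective query cannot be much more likely to match *some* variation of the template than to match one random document.

Section 2 discusses earlier work, and Section 3 collects the tools we use. Section 4 proves the inequality on random restrictions. Section 5 defines the model. Sections 6 and 7 give the sampler and the lower bound, Section 8 treats bounded depth, and Section 9 concludes. The longer proofs are in the appendix.

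## 2 Related work

Bar-Yossef and Gurevich [2] later removed the bias caused by inaccurate degrees, for the documents that a given pool covers. Chierichetti and Haddadan [8] proved lower bounds for sampling a vertex by exploring a graph. Sheng *et al.* [20] determined the cost of crawling a database through a conjunctive top-$k$ interface. These works do not vary the length of Boolean queries.

Ron and Tsur [19] studied size estimation with restricted families of subset queries. Their lower bound for intervals blocks large queries with scattered elements and hides a cluster between them. Our hard corpus follows the same plan. Dell, Lapinskas, and Meeks [9] obtained nearly tight bounds for independence queries in hypergraphs, and Chakraborty *et al.* [7] did so for unrestricted queries. We know of no earlier tradeoff between formula length and the number of adaptive queries.

Counting and sampling by hashing go back to Stockmeyer [22], Jerrum, Valiant, and Vazirani [13], and Bellare, Goldreich, and Petrank [4]. Written as a formula, the usual dense linear hash has length $\Theta(m^2\log N)$. Sparse parities were used by Kushilevitz, Ostrovsky, and Rabani [14] for distance estimation, by Calabro *et al.* [6] for isolation in CNFs, and by Meel and Akshay [15] for model counting. Our sampler adapts this idea. The lower bound shows that, in the range stated above, no other formulas and no adaptive strategy do substantially better.

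Paturi, Pudlák, and Zane [17] related the density of a CNF to the isolation of its solutions. For formulas, Tal [23] proved exponential Fourier tails, and Impagliazzo and Kabanets [11] proved Gaussian tails with a subpolynomial loss in the exponent. We need Gaussian tails without this loss, and derive them from published results. Our passage from Fourier tails to restrictions uses the granularity of Fourier coefficients, as in Tal's work [23, 24]. The additional point is to keep the density of the formula as a multiplicative factor.

## 3 Preliminaries

### 3.1 Conventions and notations

Logarithms are natural unless a base is shown. The letters $c,C,C_0,\dots$ denote positive absolute constants.

A *formula* is a binary tree of AND and OR gates whose leaves are variables, negated variables, or constants. Its *length* is the number of nonconstant leaves. Negation preserves length, by De Morgan's laws. Recursive halving computes the parity of $w$ inputs with length at most $4w^2$.

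If $Y$ is a sum of independent $[0,1]$-valued variables with mean $\nu$, then $\Pr(Y\le\nu/2)\le e^{-\nu/8}$ and $\Pr(Y\ge2\nu)\le e^{-\nu/3}$. Also $\Pr(Y>3R)\le e^{-R}$ whenever $R\ge\nu$, because $\mathbb E\,e^Y\le e^{(e-1)\nu}$.

### 3.2 Fourier expansion and random restrictions

Write $g:\{0,1\}^V\to\{0,1\}$ as $\sum_{I\subseteq V}\hat g(I)(-1)^{\sum_{i\in I}x_i}$. Its *density* is $\mathbb Eg=\sum_I\hat g(I)^2$, where the expectation is over a uniform input. Its *tail* above level $a$ is $W^{>a}(g)=\sum_{|I|>a}\hat g(I)^2$.

A *$p$-random restriction* puts each variable in a free set $F$ independently with probability $p$, and fixes the others to a uniform string $y$. We write $g_{F,y}$ for the restricted function. For $K\subseteq F$ we have the standard identity [16, Section 3.3]
$$\mathbb E_y\big[\widehat{g_{F,y}}(K)^2\big]=\sum_{I:\,I\cap F=K}\hat g(I)^2.\tag{1}$$

### 3.3 Polynomials and formulas

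The first two results are stated for $\pm1$-valued inputs and outputs.

**Theorem 1** (Reichardt [18], with Beals *et al.* [3]). *A formula of length $s$ is approximated within $1/3$, at every input, by a real polynomial of degree $O(\sqrt s)$.*

**Theorem 2** (Sherstov [21]). *For every polynomial $P:\{-1,1\}^K\to[-1,1]$ and every $0<\eta<1$, there is a polynomial $P'$ of degree $O(\deg P+\log(1/\eta))$ with $|P(x)-P'(x+e)|\le\eta$ for all $x\in\{-1,1\}^K$ and $e\in[-1/3,1/3]^K$.*

**Theorem 3** (Tal [24]). *If $g$ has an AND/OR circuit of unbounded fan-in, depth $\Delta\ge2$, and size $s\ge2$, then $W^{>a}(g)\le2\cdot2^{-a/O(\log s)^{\Delta-1}}$ for all $a$.*

## 4 Random restrictions of selective formulas

A restriction may leave exponentially many inputs, so a function of tiny density can remain satisfiable with high probability. We show that light Fourier tails rule this out.

**Lemma 4.** *Let $R\ge1$ and $w>0$. Suppose $g:\{0,1\}^V\to\{0,1\}$ satisfies $W^{>wj}(g)\le e^{-j}$ for all real $j\ge R$. Then, under a $p$-random restriction,*
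$$\Pr(g_{F,y}\not\equiv0)\le5\,e^{6pwR}\,(\mathbb Eg+e^{-R}).$$

*Proof.* A nonzero Boolean function, written as a multilinear polynomial in $0/1$ variables, has integer coefficients. If $K$ indexes a monomial of top degree, the Fourier coefficient at $K$ is therefore a nonzero integer multiple of $2^{-|K|}$. Hence
$$\mathbf 1[g_{F,y}\not\equiv0]\le\sum_{K\subseteq F}4^{|K|}\,\widehat{g_{F,y}}(K)^2.$$
Taking expectations and using (1),
$$\Pr(g_{F,y}\not\equiv0)\le\sum_I\hat g(I)^2\,\mathbb E\,4^{|I\cap F|}=\sum_I(1+3p)^{|I|}\hat g(I)^2.$$

Put $a=3pw$. If $a>1/2$, the claimed bound exceeds 1. Otherwise, the sets with $|I|\le wR$ contribute at most $e^{aR}\,\mathbb Eg$. For $i=0,1,\dots$, the sets with $w(R+i)<|I|\le w(R+i+1)$ contribute at most
$$e^{a(R+i+1)}e^{-R-i}\le e^{aR-R}e^{(1-i)/2}.$$
Since $\sum_{i\ge0}e^{(1-i)/2}<5$, the lemma follows. □

The next lemma combines Theorems 1 and 2 with the decomposition of formulas used in [12, 23]. It may be known to specialists. We prove it in Appendix A.

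**Lemma 5.** *If $g$ is a formula of length at most $s$, then $W^{>C_0\sqrt{sj}}(g)\le e^{-j}$ for all real $j\ge1$.*

For $j\ge R$ we have $\sqrt{sj}\le j\sqrt{s/R}$. Thus Lemma 4 applies with $w=C_0\sqrt{s/R}$, and gives the following.

**Theorem 6.** *For every formula $g$ of length at most $s$, every $p\in[0,1]$, and every $R\ge1$,*
$$\Pr(g_{F,y}\not\equiv0)\le5\exp\big(6C_0\,p\sqrt{sR}\big)\,(\mathbb Eg+e^{-R}).$$

*Remark.* The exponent is tight up to a constant. A conjunction of $r$ disjoint parities of width $w\le1/p$ has length $O(rw^2)$ and density $2^{-r}$. It remains satisfiable with probability $2^{-r}(2-(1-p)^w)^r=2^{-r}e^{\Omega(pwr)}$.

## 5 Formal framework

We specialize the framework of [1] to Boolean queries. Fix a vocabulary of $m\ge2$ terms. A *document* is a set of terms, identified with a vector in $\{0,1\}^m$. The *distance* between two documents is the size of their symmetric difference.

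**Definition 7** (Boolean search engine). A search engine holds a nonempty set $\mathcal D$ of documents in a fixed order, its *ranking*. A *query* $q$ is a formula in $m$ variables. Its *results* are the documents of $\mathcal D$ that satisfy it, and $\mathrm{card}(q)$ is their number. The engine returns the first $k\ge1$ results, or all of them if there are fewer. It also reports whether $q$ *overflows*, that is, whether $\mathrm{card}(q)>k$.

Queries with no positive term are allowed.

**Definition 8** (Separated corpus). For $1\le t\le m$ and $0<\delta\le1$, an *$(N,t,\delta)$-corpus* has at most $N$ documents, each with at most $t$ terms, at pairwise distances at least $\delta t$.

**Definition 9** (Sampler). A *sampler* for a class of corpora is a randomized procedure that submits queries adaptively, and then either outputs a document it has received or fails. Its *error* is the total variation distance between its output and the uniform distribution on $\mathcal D$. Its *query cost* is the expected number of queries. Both are maximized over the corpora in the class and over all rankings.

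The error accounts for both the loss of recall and the bias of [1]. A sampler knows the parameters of the class, but not $|\mathcal D|$. It may read the documents it receives at no cost.

Whenever $N$ appears we assume $N\ge4k$, and for a length limit $\ell$ we write
$$M=\frac mt,\qquad n=\frac Nk,\qquad R=\ln n,\qquad z=\delta\sqrt{\frac{\ell}{MR}}.$$

## 6 Parity pool sampler

### 6.1 The query pool

A *random test* is the constant false with probability $1/2$. Otherwise it is the disjunction of $\lceil M/4\rceil$ independent uniform terms. Its length is at most $M$.

A *random equation of width $w$* states that the parity of $w$ independent random tests equals an independent uniform bit. The pool $\mathcal P(r,w)$ is the distribution of the conjunction of $r$ independent equations. For $r=0$ this is the constant true.

**Proposition 10.** *Let $x,y$ be documents with at most $t$ terms, at distance $h$. A random test distinguishes them with probability between $h/(16t)$ and $1/2$. A query $Q\sim\mathcal P(r,w)$ has length at most $4Mrw^2$, and*
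$$\Pr(Q(x)=1)=2^{-r},\qquad\Pr(Q(y)=1\mid Q(x)=1)\le\Big(\frac{1+e^{-wh/(8t)}}2\Big)^r.$$

*Proof.* Let $b=\lceil M/4\rceil$. A disjunction distinguishes $x$ from $y$ if exactly one of its $b$ draws lies in $x\cup y$ and that draw lies in the symmetric difference. This has probability at least
$$b\cdot\frac hm\Big(1-(b-1)\frac{2t}m\Big)\ge\frac h{8t}.$$
So a test distinguishes them with some probability $\zeta\in[h/(16t),1/2]$. A parity of $w$ tests then agrees on $x$ and $y$ with probability $(1+(1-2\zeta)^w)/2$.

Whatever the tests are, the uniform right-hand sides make $Q(x)=1$ with probability $2^{-r}$. Conditioning on this event therefore leaves the distribution of the tests unchanged, which gives the second formula. The length bound follows from Section 3.1. □

### 6.2 Listing the results of an overflowing query

**Proposition 11.** *All results of a query $q$ can be listed with $O(1+u\cdot\mathrm{card}(q)/k)$ queries in expectation, in either of the following settings.*

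*(a) The corpus is an $(N,t,\delta)$-corpus, $u=\lceil64\ln N/\delta\rceil$, and the queries are longer than $q$ by at most $uM$.*

*(b) The corpus is arbitrary, $u=m$, and the queries are longer than $q$ by at most $m$.*

*Proof.* Let $f_1,\dots,f_u$ be independent random tests in case (a), and the individual terms in case (b). Submit $q$, at depth 0. Whenever a query $q'$ at depth $i<u$ overflows, submit $q'\wedge f_{i+1}$ and $q'\wedge\neg f_{i+1}$ at depth $i+1$. Queries of equal depth have disjoint results, so at most $\mathrm{card}(q)/k$ of them overflow. At most $1+2u\cdot\mathrm{card}(q)/k$ queries are submitted.

All results are found unless a query at depth $u$ overflows, which requires two documents to agree on every $f_i$. In case (b) this is impossible. In case (a) it has probability at most $N^2(1-\delta/16)^u\le1/2$, and we then start again with fresh tests. □

### 6.3 The outer procedure

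Let $\mathcal P_r=\mathcal P(r,w_r)$ for $0\le r\le r_0$, with widths to be chosen below. The expected cardinality of a query from $\mathcal P_r$ is $\lambda_r=2^{-r}|\mathcal D|$. The sampler in Figure 1 lowers $r$ until $\lambda_r$ is of order $k$. It then picks a random entry from the results of a fresh batch of queries.

```
Function ParitySampler(r0, J)
  r := r0
  while (r > 0 and Batch(r, J) has fewer than 2kJ entries) do
    r := r - 1
  list := Batch(r, J)
  if (list is empty) fail
  return a uniformly chosen entry of list

Function Batch(r, J)
  draw J independent queries from P_r
  list all results of each query (Proposition 11)
  return the concatenation of the J lists, keeping repetitions
```

Figure 1: The parity pool sampler.

The sampler never reads a document. Its cost is governed by how strongly the results of a query cluster.

**Theorem 12.** *Suppose $|\mathcal D|\le k2^{r_0}$, and let $A\ge1$ satisfy*
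$$\mathbb E_{Q\sim\mathcal P_r}[\mathrm{card}(Q)\mid Q(x)=1]\le A(1+\lambda_r)\quad\text{for all }x\in\mathcal D,\ r\le r_0.\tag2$$
*For $0<\varepsilon<1$ and $J=\lceil32A/\varepsilon\rceil$, the sampler outputs each document with probability at least $(1-\varepsilon)/|\mathcal D|$. Its expected number of queries is $O(A(r_0+u)/\varepsilon)$.*

In particular, the error is at most $\varepsilon$. The proof is in Appendix B.

### 6.4 Choosing the query pool

For separated corpora we make the equations as wide as the length limit permits.

**Theorem 13.** *Let $\ell\ge130M\ln N/\delta$ and $0<\varepsilon<1$. There is a sampler for $(N,t,\delta)$-corpora with queries of length at most $\ell$, error at most $\varepsilon$, and query cost*
$$O\Big(\frac{\ln N}{\delta\varepsilon}\;n^{\log_2(1+e^{-z/80})}\Big).$$

*Proof.* Take $r_0=\lceil\log_2n\rceil\le3R$. For all $r$ take $w_r=w=\lfloor\sqrt{\ell/(24MR)}\rfloor$. The quantity under the root exceeds 1, so $w\ge\frac1{10}\sqrt{\ell/(MR)}$. Pool queries have length at most $4Mr_0w^2\le\ell/2$, and Proposition 11(a) adds at most $uM\le\ell/2$.

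Distinct documents are at distance at least $\delta t$, and $w\delta/8\ge z/80$. By Proposition 10, the left side of (2) is at most $1+\lambda_r(1+e^{-z/80})^r$. Theorem 12 therefore applies with
$$A=(1+e^{-z/80})^{r_0}\le2n^{\log_2(1+e^{-z/80})}.\qquad\square$$

For $z\le1$ the exponent is $1-\Theta(z)$. For $z\ge80\ln R$ we have $A\le e^3$, and the cost is $O(\ln N/(\delta\varepsilon))$.

Without separation, a document can have many close neighbors. Letting the width depend on $r$ handles these too. The proof is again in Appendix B.

**Theorem 14.** *Let $\ell\ge m$ and $0<\varepsilon<1$. There is a sampler for all corpora whose documents have at most $t$ terms, with queries of length at most $\ell$, error at most $\varepsilon$, and query cost $O(m/\varepsilon)\cdot2^{O((mt/\ell)\log^2m)}$.*

## 7 Lower bound

### 7.1 The hard corpus

Assume $\delta\le1/4$, and put $\sigma=t/m$ and $p=4\delta$. Let $\mu$ be the distribution of a document that contains each term independently with probability $\sigma/2$. Write $\mu(q)$ for the probability that such a document satisfies $q$.

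A *random template* is drawn in two steps. First choose a set $V$ of terms, including each independently with probability $\sigma$. Then choose a $p$-random restriction $(F,y)$ of the variables in $V$. The *variations* of the template are the documents that contain no term outside $V$ and agree with $y$ on $V\setminus F$. A uniform variation of a random template has distribution $\mu$.

The corpus has two parts:

- The *visible* part $\mathcal S$ consists of $\lfloor N/2\rfloor$ independent documents drawn from $\mu$.
- The *hidden* part $\mathcal H$ consists of $\lceil N/2\rceil$ independent uniform variations of a single random template, drawn independently of $\mathcal S$.

All visible documents are ranked above all hidden ones.

The next lemma, proved in Appendix C, extends Theorem 6 to this setting.

**Lemma 15.** *A fixed query $q$ of length at most $\ell$ is satisfied by some variation of a random template with probability at most $7\,n^{C_1(z+\delta)}(\mu(q)+1/n)$.*

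### 7.2 Cost analysis

**Theorem 16.** *Suppose $\delta t\ge36\ln N$. Every sampler for $(N,t,\delta)$-corpora with queries of length at most $\ell$ and error at most $1/4$ has query cost at least*
$$\frac{c\;n^{1-C(z+\delta)}}{\ell\log m}.$$

*Proof.* Let $T$ be the query cost. The sampler outputs a received document with probability at least $3/4$, so $T\ge3/4$. Taking $C\ge4$ and $c$ small, we may thus assume $\delta\le1/4$. Draw $\mathcal S$ and $\mathcal H$ as above.

*The corpus is admissible.* A document drawn from $\mu$ has more than $t$ terms with probability at most $e^{-t/6}$. Two hidden documents differ in each term independently with probability $\sigma p/2=2\delta\sigma$. For any other pair this probability is $\sigma(1-\sigma/2)\ge2\delta\sigma$. So each pair is at distance less than $\delta t$ with probability at most $e^{-\delta t/4}$. Hence, except with probability $N^2e^{-\delta t/6}\le N^{-4}\le1/256$, the $N$ documents are distinct and form an $(N,t,\delta)$-corpus.

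*Only selective queries get past the visible part.* Call $q$ *light* if at most $k$ visible documents satisfy it. The number of functions computed by formulas of length at most $\ell$ is at most
$$2+\sum_{i=1}^{\ell}8^{i-1}(2m)^i\le e^L,\qquad\text{where }L=\ell\ln(16m).$$
Put $\beta=32(k+L)/\lfloor N/2\rfloor$. A query with $\mu(q)>\beta$ has more than $32(k+L)$ visible results in expectation, so it is light with probability at most $e^{-4L}$. Hence, except with probability $e^{-3L}\le1/256$, every light query has $\mu(q)\le\beta$.

Call the corpus *good* if both conclusions hold.

*The sampler must reach the hidden part.* On a good corpus, the sampler outputs a hidden document with probability at least $1/4$. By Markov's inequality it makes more than $8T$ queries with probability at most $1/8$. So with overall probability at least $\frac{254}{256}\cdot\frac18>\frac19$, the corpus is good and one of the first $\lfloor8T\rfloor$ answers contains a hidden document. Call this event $\mathcal E$.

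Now run the sampler with the same coins on an engine holding only $\mathcal S$, and stop it after $\lfloor8T\rfloor$ queries. The two engines give the same answer to a query, including the overflow report, unless it is light and has a hidden result. On $\mathcal E$, consider the first query on which they differ. The run on $\mathcal S$ also submits this query. It has $\mu(q)\le\beta$ and is satisfied by a variation of the template.

The run on $\mathcal S$ is independent of the template. A union bound over those of its queries with $\mu(q)\le\beta$, together with Lemma 15, gives
$$\frac19\le8T\cdot7\,n^{C_1(z+\delta)}\Big(\beta+\frac1n\Big).$$
Since $\beta+1/n=O(\ell\log m/n)$, the theorem follows. □

*Remark.* The argument is unchanged if the sampler is given the entire visible half in advance.

Under the length assumption of Theorem 13 we have $z\ge\sqrt\delta\ge\delta$. So when the assumptions of both theorems hold and $z\le1$, the optimal cost is $n^{1-\Theta(z)}$, up to a factor $O(\ell\log m)$.

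**Corollary 17.** *Let $\ell\ge m$. Every sampler for all corpora whose documents have at most $t$ terms, with queries of length at most $\ell$ and error at most $1/4$, has query cost $\Omega\big(2^{\Omega(mt/\ell)}/(k\ell\log m)\big)$.*

*Proof.* For a small constant $c_1$, put $d=c_1mt/\ell$, $N=\lfloor e^d\rfloor$, and $\delta=36d/t\le36c_1$. If $N<4k$, the claim follows from $T\ge3/4$. Otherwise Theorem 16 applies. Since $R\le d$,
$$(z+\delta)R\le\delta\big(\sqrt{\ell d/M}+d\big)=36d\big(\sqrt{c_1}+d/t\big)\le72\sqrt{c_1}\,d.$$
Choose $c_1$ so that $72C\sqrt{c_1}\le1/2$. The cost is then at least $c\,e^{d/2}/(2k\ell\log m)$. □

## 8 Queries of bounded nesting depth

An interface may also limit how deeply operators are nested. A query has *depth* $\Delta$ if it can be written with $\Delta$ layers of AND and OR gates of unbounded fan-in. For example, a conjunction of disjunctions has depth 2.

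**Theorem 18.** *Fix $\Delta\ge2$, let $\ell\ge3$, and put $z_\Delta=\delta\log^{\Delta-1}\ell$. Consider samplers for $(N,t,\delta)$-corpora whose queries have depth at most $\Delta$ and length at most $\ell$. The following hold with constants depending only on $\Delta$.*

*(a) If $\delta t\ge36\ln N$, then error $1/4$ requires query cost $\Omega\big(n^{1-O(z_\Delta)}/(\ell\log m)\big)$.*

*(b) If $t=m$, $\ell\ge(C_\Delta\ln N/\delta)^2$, and $z_\Delta\le1$, then error $\varepsilon$ is achievable with query cost $O\big(n^{1-\Omega(z_\Delta)}\ln N/(\delta\varepsilon)\big)$.*

*Proof.* (a) Setting the variables outside $V$ to zero increases neither depth nor length. By Theorem 3, the resulting function satisfies the hypothesis of Lemma 4 with $w=O(\log^{\Delta-1}\ell)$. Averaging over $V$, a query is satisfied by some variation with probability at most $5n^{O(z_\Delta)}(\mu(q)+1/n)$. Use this in place of Lemma 15 in the proof of Theorem 16.

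(b) When $t=m$, a test is a single term or a constant. A parity equation of width $w$ has a depth-$\Delta$ formula with an AND gate on top and length $2^{O(w^{1/(\Delta-1)})}$ [10]. Choose $w=\Theta(\log^{\Delta-1}\ell)$ so that this length is at most $\sqrt\ell$. With $r_0=\lceil\log_2n\rceil$, the sampler's queries have depth $\Delta$ and length at most $r_0\sqrt\ell+u\le\ell$. As in Theorem 13, Theorem 12 applies with $A=(1+e^{-w\delta/8})^{r_0}$. □

## 9 Conclusions

We related the cost of sampling from a search engine to the length of the Boolean queries it accepts. In the range where Theorems 13 and 16 meet, length $\ell$ saves a factor $\exp\big(\Theta(\delta\sqrt{\ell R/M})\big)$ over the $N/k$ queries that a crawl needs, up to lower-order factors. Fixed pools achieve this saving, with adaptivity used only to choose the number of equations and to split overflowing queries.

Our guarantees are worst-case, and the lengths they require exceed those of ordinary search boxes. They show that cheap sampling with short Boolean queries must rely on properties of the corpus or its ranking beyond the absence of near-duplicates.

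Two gaps remain. For separated corpora our lower bound is vacuous once $z$ exceeds a constant, so the length needed for logarithmic cost is determined only up to a factor $O((\log\log N)^2)$. For arbitrary corpora, the two exponents differ by a factor $O(\log^2m)$.

## References

[1] Z. Bar-Yossef and M. Gurevich. Random sampling from a search engine's index. *Journal of the ACM*, 55(5), 2008.

[2] Z. Bar-Yossef and M. Gurevich. Efficient search engine measurements. In *Proceedings of WWW*, 2007.

[3] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 48(4), 2001.

[4] M. Bellare, O. Goldreich, and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 163(2), 2000.

[5] K. Bharat and A. Broder. A technique for measuring the relative size and overlap of public Web search engines. In *Proceedings of WWW*, 1998.

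[6] C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. *Journal of Computer and System Sciences*, 74(3), 2008.

[7] D. Chakraborty, S. Chakraborty, G. Kumar, and K. S. Meel. Approximate model counting: Is SAT oracle more powerful than NP oracle? arXiv:2306.10281.

[8] F. Chierichetti and S. Haddadan. On the complexity of sampling vertices uniformly from a graph. arXiv:1710.08815.

[9] H. Dell, J. Lapinskas, and K. Meeks. Nearly optimal independence oracle algorithms for edge estimation in hypergraphs. arXiv:2211.03874.

[10] J. Håstad. *Computational Limitations of Small-Depth Circuits*. MIT Press, 1987.

[11] R. Impagliazzo and V. Kabanets. Fourier concentration from shrinkage. ECCC TR13-163, revision 2, 2016.

[12] R. Impagliazzo, R. Meka, and D. Zuckerman. Pseudorandomness from shrinkage. In *Proceedings of FOCS*, 2012.

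[13] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43, 1986.

[14] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM Journal on Computing*, 30(2), 2000.

[15] K. S. Meel and S. Akshay. Sparse hashing for scalable approximate model counting: Theory and practice. In *Proceedings of LICS*, 2020.

[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. In *Proceedings of FOCS*, 1997.

[18] B. Reichardt. Reflections for quantum query algorithms. In *Proceedings of SODA*, 2011.

[19] D. Ron and G. Tsur. The power of an example: Hidden set size approximation using group queries and conditional sampling. arXiv:1404.5568.

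[20] C. Sheng, N. Zhang, Y. Tao, and X. Jin. Optimal algorithms for crawling a hidden database in the Web. arXiv:1208.0075.

[21] A. Sherstov. Making polynomials robust to noise. *Theory of Computing*, 9, 2013.

[22] L. Stockmeyer. The complexity of approximate counting. In *Proceedings of STOC*, 1983.

[23] A. Tal. Shrinkage of De Morgan formulae by spectral techniques. In *Proceedings of FOCS*, 2014.

[24] A. Tal. Tight bounds on the Fourier spectrum of AC⁰. In *Proceedings of CCC*, 2017.

## A Random restrictions of selective formulas – Proofs

**Lemma 5 (restated)** *If $g$ is a formula of length at most $s$, then $W^{>C_0\sqrt{sj}}(g)\le e^{-j}$ for all real $j\ge1$.*

*Proof.* We may assume that $g$ is nonconstant and has no constant leaves. If $j\ge s$, then $\deg g\le s\le\sqrt{sj}$ and the tail is zero. Otherwise put $\tau=s/j>1$.

We first show that $g$ is a function of at most $7j$ formulas, each of length at most $2\tau$. Call a gate *large* if its subformula has more than $\tau$ leaves. If no gate is large, $g$ itself will do. Otherwise the large gates form a subtree containing the root, and they are of three kinds.

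- Gates with no large child have disjoint subformulas of length in $(\tau,2\tau]$. There are at most $j$ of them, and we keep their subformulas.
- Gates with two large children are the branching points of the subtree, so there are at most $j$ of them.
- Gates with exactly one large child form maximal paths. Each path ends just above a gate of one of the first two kinds, so there are at most $2j$ paths.

Each gate on a path has a side input of length at most $\tau$. Cut each path into segments, closing a segment as soon as its side inputs have total length at least $\tau$. Each segment then has at most $2\tau$ leaves, and there are at most $j+2j$ segments. For each segment, keep the two formulas obtained by replacing its large input by 0 and by 1.

We have kept at most $j+6j$ formulas. Their values determine $g$, by evaluating the subtree from the bottom up.

In $\pm1$ notation, $g$ is thus a polynomial of degree at most $7j$ in these values. Apply Theorem 2 to this polynomial with $\eta=e^{-j}$, and substitute the approximations of degree $O(\sqrt\tau)$ given by Theorem 1. The result has degree $O(j\sqrt\tau)=O(\sqrt{sj})$ and is within $e^{-j}$ of $g$ at every input. By Parseval's identity, the tail of $g$ above this degree is at most $e^{-2j}$. □

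## B Parity pool sampler – Proofs

**Theorem 12 (restated)** *If $|\mathcal D|\le k2^{r_0}$, condition (2) holds, and $J=\lceil32A/\varepsilon\rceil$, then each document is output with probability at least $(1-\varepsilon)/|\mathcal D|$, using $O(A(r_0+u)/\varepsilon)$ queries in expectation.*

*Proof.* For $Q\sim\mathcal P_r$, condition (2) gives
$$\mathbb E[\mathrm{card}(Q)^2]=\sum_{x\in\mathcal D}2^{-r}\,\mathbb E[\mathrm{card}(Q)\mid Q(x)=1]\le A\lambda_r(1+\lambda_r).$$
The average cardinality in a batch therefore has mean $\lambda_r$ and variance at most $A\lambda_r(1+\lambda_r)/J$. Chebyshev's inequality yields two facts about a level $r>0$ that the loop has reached:

- If $\lambda_r<k$, the loop stops there with probability at most $2A\lambda_r/(Jk)$.
- If $\lambda_r\ge4k$, the loop continues with probability at most $8A/J\le1/4$.

*Output distribution.* The values $\lambda_r<k$ sum to less than $2k$. So with probability at least $1-4A/J$, the loop ends with $r=0$ or with $\lambda_r\ge k\ge1$. In the first case the output is exactly uniform.

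In the second case, let $Q_1,\dots,Q_J$ be the final batch and let $Z=\sum_i\mathrm{card}(Q_i)$. By symmetry and Jensen's inequality, a document $x$ is output with probability
$$J2^{-r}\,\mathbb E\Big[\frac1Z\,\Big|\,Q_1(x)=1\Big]\ge\frac{J2^{-r}}{2A\lambda_r+(J-1)\lambda_r}\ge\frac{1-2A/J}{|\mathcal D|}.$$
Overall, $x$ is output with probability at least $(1-6A/J)/|\mathcal D|\ge(1-\varepsilon)/|\mathcal D|$.

*Cost.* At most two batches are run at each level. By Proposition 11, a batch at level $r$ costs $O(J(1+u\lambda_r/k))$ in expectation. The levels with $\lambda_r<4k$ thus cost $O(J(r_0+u))$ in total.

Since $\lambda_{r_0}\le k$, the first level with $\lambda_r\ge4k$, if there is one, has $\lambda_r<8k$. The $i$-th level after it is reached with probability at most $4^{-i}$ and has $\lambda_r<2^{i+3}k$. These levels cost $O(Ju)$ in total. □

**Theorem 14 (restated)** *For $\ell\ge m$, corpora whose documents have at most $t$ terms can be sampled with queries of length at most $\ell$, error at most $\varepsilon$, and query cost $O(m/\varepsilon)\cdot2^{O((mt/\ell)\log^2m)}$.*

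*Proof.* Put $\Lambda=4\ln(em)$ and $d=1024\Lambda^2mt/\ell$. We list results by Proposition 11(b). The corpus has at most $\min\{2^m,(m+1)^t\}$ documents.

If $\ell<18\Lambda m$, then $d\ge\Lambda t$. We list the whole corpus with $O(m(m+1)^t)=O(me^d)$ queries of length at most $m$, and output a uniform document.

Otherwise take $r_0=\min\{m,\lceil t\log_2(m+1)\rceil\}\le\Lambda t$. Let $w_r=1$ for $r\le d$, and $w_r=\lceil8t\Lambda/\sqrt{rd}\,\rceil$ for $r>d$. Every submitted query has length at most
$$4Mrw_r^2+m\le\frac{512\Lambda^2mt}d+8Mr_0+m\le\frac\ell2+9\Lambda m\le\ell.$$

It remains to verify (2) with $A=e^{d+1}$. For $r\le d$, its left side is at most $|\mathcal D|=2^r\lambda_r\le e^d\lambda_r$. For $r>d$, Proposition 10 shows that a document at distance $h$ from $x$ contributes at most
$$\kappa(h)=\Big(\frac{1+e^{-\Lambda h/\sqrt{rd}}}2\Big)^r.$$

If $h\ge r/\Lambda$, then $\kappa(h)\le2^{-r}\exp\big(re^{-\sqrt{r/d}}\big)\le2^{-r}e^d$, because $v^2e^{-v}\le1$ for $v\ge0$. These documents contribute at most $e^d\lambda_r$.

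If $h<r/\Lambda$, put $v=\Lambda h/r<1$. Then $\Lambda h/\sqrt{rd}\ge v$ and $(1+e^{-v})/2\le e^{-v/4}$, so $\kappa(h)\le e^{-\Lambda h/4}$. These documents, including $x$ itself, contribute at most
$$\sum_h\binom mh e^{-\Lambda h/4}=(1+e^{-\Lambda/4})^m\le e.$$

Thus (2) holds, and Theorem 12 gives query cost $O(me^d/\varepsilon)$. □

## C Lower bound – Proofs

**Lemma 15 (restated)** *A fixed query $q$ of length at most $\ell$ is satisfied by some variation of a random template with probability at most $7\,n^{C_1(z+\delta)}(\mu(q)+1/n)$.*

*Proof.* Let $\ell_i$ be the number of occurrences of term $i$ in $q$, and put $b=\sigma\ell/R$. Call $i$ *frequent* if $\ell_i>b$. There are at most $R/\sigma$ frequent terms.

Let $Y_1$ be the number of frequent terms in $V$, and let $Y_2$ be the sum of $\ell_i/b$ over the other terms of $V$. Each is a sum of independent $[0,1]$-valued variables with mean at most $R$. So, except with probability $2e^{-R}$, both are at most $3R$. Fix a set $V$ for which this holds.

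Let $q_V$ be $q$ with the variables outside $V$ set to zero. For an assignment $a$ to the frequent terms of $V$, let $q_{V,a}$ be the formula that remains after substituting $a$. Its length is at most $bY_2\le3\sigma\ell$.

If a variation satisfies $q$, then for some $a$ two independent events occur. First, $a$ is consistent with the restriction $(F,y)$, which has probability $((1+p)/2)^{Y_1}$. Second, $q_{V,a}$ remains satisfiable under the restriction of the other variables, and Theorem 6 bounds the probability of this.

There are $2^{Y_1}$ assignments $a$, and the average of $\mathbb Eq_{V,a}$ over them is $\mathbb Eq_V$. Summing over $a$, the probability given $V$ is at most
$$(1+p)^{3R}\cdot5\exp\big(6C_0\,p\sqrt{3\sigma\ell R}\big)\,(\mathbb Eq_V+e^{-R}).$$

Finally, the average of $\mathbb Eq_V$ over all $V$ is $\mu(q)$. We also have $p=4\delta$, $p\sqrt{\sigma\ell R}=4zR$, and $e^R=n$. Averaging over $V$ and adding the exceptional probability $2/n$ gives the lemma. □
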